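# Optimal approximation of explainers with coalition structure, and the limits of sampling on the product space of coalitions and features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal Owen values and related group explainers are commonly estimated by sampling coalitions together with background observations. We determine how far this method can be improved. Consider a bounded model of $n$ continuous predictors that form $m$ independent groups of equal size $s\ge2$, with bounded dependence inside each group. We find, up to constants, the number of model evaluations needed to reach mean integrated squared error $\varepsilon^2$. It is $nm/\varepsilon^2$ for unbiased estimators, $n\varepsilon^{-2}\min\{m,\sqrt m\log^{3/2}(1/\varepsilon)\}$ for product-space sampling with arbitrary weights, and $n\varepsilon^{-2}\min\{m,\log^2(1/\varepsilon)\}$ for arbitrary adaptive algorithms. The first and last rates are also determined for every partition. The optimal estimator evaluates coalitions that have weight zero in the Owen formula and extrapolates from them.

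**keywords**: ML interpretability, coalitional values, Monte Carlo sampling, minimax lower bounds

## 1 Introduction

Lenders and other regulated users of machine learning (ML) models must say how each input affected a prediction. When the predictors $X=(X_1,\dots,X_n)$ come in groups, one answer is a coalitional value, such as the Owen value [3], of the marginal game
$$v(C;x,f)=\mathbb E[f(x_C,X_{-C})],\qquad C\subseteq N=\{1,\dots,n\}.$$
Here $f$ is the model and $x$ is the observation to be explained. Such a value combines exponentially many expectations, so in practice it is estimated.

Kotsiopoulos, Miroshnikov, Filom and Ravi Kannan [1], building on [4, 5], estimate it by sampling coalitions jointly with background observations. They prove convergence at the Monte Carlo rate and assess their estimators by the mean integrated squared error (MISE), which averages over $x$. Each feature requires its own evaluations of $f$. As a result, MISE $\varepsilon^2$ for the whole vector can cost on the order of $n^2/\varepsilon^2$ evaluations; see Example 5.1.

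For Shapley and Banzhaf values, $O(n/\varepsilon^2)$ evaluations suffice, because one evaluation can serve all features [6, 7, 8, 9]. Coalitional values resist this reuse. Every coalition in their formula splits at most one group, so it helps to tell features apart in that group only. With $m$ groups, reuse within each group gives $O(nm/\varepsilon^2)$.

We show that this obstacle is real for unbiased estimators. Biased estimators can nearly remove it when the groups are independent, which is the situation that grouping by dependencies aims for [1, 2]. Our results are the following.

- (i) We construct an estimator that splits many groups in each evaluation and then extrapolates the splitting probability to zero; see Algorithm 1 and Theorem 3.2.
- (ii) We prove that it is minimax optimal among all adaptive algorithms, for every partition, every budget and every predictor distribution satisfying the hypotheses of Section 2.1. We also find the optimal rate of unbiased estimators; see Theorems 3.1 and 4.1.
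- (iii) We find the optimal rate of product-space sampling. It attains the rate in (ii) for independent predictors. Under any fixed amount of dependence inside the groups, it loses a factor $\sqrt m$ at fixed accuracy; see Theorems 3.2 and 4.2.
- (iv) These results cover the Owen, Banzhaf–Owen and two-step Shapley values. The lower bounds hold for the entire class of coalitional values sampled in [1].

For groups of equal size $s\ge2$ and small $\varepsilon$, the worst-case costs are as follows. Each entry is tight up to constants.

| Estimator | Evaluations for MISE $\varepsilon^2$ |
|---|---|
| Algorithm 3 of [1] | $n\varepsilon^{-2}\cdot n$ |
| Best unbiased estimator | $n\varepsilon^{-2}\cdot m$ |
| Best product-space estimator | $n\varepsilon^{-2}\cdot\min\{m,\sqrt m\,\log^{3/2}(1/\varepsilon)\}$ |
| Best estimator | $n\varepsilon^{-2}\cdot\min\{m,\log^{2}(1/\varepsilon)\}$ |

**Structure of the paper.** Section 2 defines the problem and reviews earlier work. Section 3 contains the algorithms and Section 4 the lower bounds. Section 5 works out examples, and the Appendix proves two lemmas on polynomials.

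## 2 Preliminaries

### 2.1 Notation and hypotheses

Let $P$ be the law of $X$ and $P_T$ the law of $X_T$. A *model* is a Borel function $f:\mathbb R^n\to[-1,1]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under $P$ of a scalar or vector function.

Fix a partition $\{S_1,\dots,S_m\}$ of $N$ with sizes $s_1\ge\dots\ge s_m$. Put $M=\{1,\dots,m\}$ and $Q_A=\bigcup_{j\in A}S_j$. A coalition $C$ *splits* $S_j$ if $\varnothing\ne C\cap S_j\ne S_j$. We use two hypotheses on the predictors.

- **(H1)** Each $X_i$ has an atomless law.
- **(H2)** The groups $X_{S_1},\dots,X_{S_m}$ are independent. For each $j$ and $T\subseteq S_j$, the measure $P_T\otimes P_{S_j\setminus T}$ has a density $r_T\le\kappa$ with respect to $P_{S_j}$.

The case $\kappa=1$ is that of independent predictors. The density bound concerns one group at a time, and it is relaxed in Remark 3.2.

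### 2.2 Coalitional explainers and their estimators

As in [1], a coalitional value assigns to $i\in S_j$ the number
$$g_i[v]=\sum_{A\subseteq M\setminus\{j\}}\ \sum_{T\subseteq S_j\setminus\{i\}}w^{(1)}_j(A)\,w^{(2)}_i(T)\,\big[v(Q_A\cup T\cup\{i\})-v(Q_A\cup T)\big],\tag{2.1}$$
where $w^{(1)}_j$ and $w^{(2)}_i$ are probability distributions. We abbreviate $g(x;f)=g[v(\cdot;x,f)]\in\mathbb R^n$. The upper bounds need the following assumption.

- **(A)** There are probability measures $\alpha,\beta$ on $(0,1)$ such that
$$w^{(1)}_j(A)=\int p^{|A|}(1-p)^{m-1-|A|}\alpha(dp),\qquad w^{(2)}_i(T)=\int t^{|T|}(1-t)^{s_j-1-|T|}\beta(dt),$$
and both $a=\int(p(1-p))^{-1/2}\alpha(dp)$ and $b=\int(t(1-t))^{-1/2}\beta(dt)$ are finite.

The Owen value has uniform $\alpha,\beta$ and $a=b=\pi$. The Banzhaf–Owen value has point masses at $1/2$ and $a=b=2$. We also put $a_0=\int(1-p)^{-1/2}\alpha(dp)\le a$. The constants hidden by $\lesssim$ and $\gtrsim$ depend only on $a,b$ in Section 3 and are absolute in Section 4.

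**Definition 2.1.** An *estimator with budget $K$* is a measurable randomized algorithm that knows $P$, receives $x$, evaluates $f$ at no more than $K$ adaptively chosen points of $\mathbb R^n$, and returns $\hat g\in\mathbb R^n$. Its error and the minimax error are
$$\mathrm{MISE}(\hat g,f)=\mathbb E\,|\hat g-g(x;f)|^2\quad(x\sim P),\qquad \mathcal R_K=\inf_{\hat g}\sup_f\mathrm{MISE}(\hat g,f).$$
The estimator is *unbiased* if $\mathbb E[\hat g\mid x]=g(x;f)$ almost surely for every model. Restricting the infimum to unbiased estimators defines $\mathcal R_K^{\rm unb}$.

**Definition 2.2.** A *product-space estimator* has the form
$$\hat g=\sum_{k=1}^K w_k\,f\big(x_{C_k},Y^{(\iota_k)}_{-C_k}\big),\tag{2.2}$$
where $Y^{(1)},Y^{(2)},\dots$ are independent background observations from $P$. The coalitions $C_k$, indices $\iota_k$ and integrable weights $w_k\in\mathbb R^n$ may have any joint law. They are drawn independently of $x$, of the background observations and of $f$. Restricting the infimum to these estimators defines $\mathcal R_K^{\rm ps}$.

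All algorithms in [1], including the accelerated ones, are unbiased product-space estimators. Definition 2.2 also allows bias, stratification and arbitrary reuse of evaluations.

The rates will be expressed through
$$\Gamma(d)=n+\Big(\sum_{j\le d^2}\sqrt{s_j-1}\Big)^2+d^2\sum_{j>d^2}(s_j-1),$$
$$L=\Big\lceil\log\Big(2+\frac Kn\Big)\Big\rceil,\qquad \ell=\Big\lceil\log\Big(2+\frac K{n\sqrt m}\Big)\Big\rceil,$$
where $d\ge1$ is an integer and $j$ ranges over $M$. By Cauchy–Schwarz, $\Gamma(d)\le2n\min\{m,d^2\}$. Throughout, $D=2d+1$.

### 2.3 Relevant works

Besides [1], coalitional values have been estimated by stratified sampling [10] and by nested Kernel SHAP [11]. The best worst-case guarantee we know of comes from applying the estimators of [7, 9] to each group separately. Theorem 3.1 records this baseline, and we claim no novelty for it. Lower bounds for computing Shapley values exactly appear in [12]. We know of no earlier work that determines the rates studied here.

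Several of our tools are borrowed. The weights in Section 3.1 come from Owen's multilinear extension [13] and from sample reuse [6, 7]. The treatment of explainers as operators on $L^2$ follows [2]. Polynomial extrapolation in a randomization or noise parameter is used in network experiments [14] and quantum error mitigation [15]. Chebyshev polynomials give both the estimator and the lower bound in support size estimation [16]. Lemma 4.1 is an inequality of van Trees type [17], applied to random signs on small cells as in Bakhvalov's lower bound for integration.

## 3 Monte Carlo sampling with extrapolation

We assume (A) throughout this section. A *sampler* is a random vector in $\mathbb R^n$ computed from $x$ and one evaluation of $f$. Coordinates that we do not specify are zero.

**Lemma 3.1.** Let $\xi^1,\xi^2,\dots$ be finitely many samplers with $\mathbb E|\xi^k|^2\le\sigma_k^2$ for all models, and let $\bar\xi=\sum_k\mathbb E[\xi^k\mid x]$. There is an estimator with budget $K$ and conditional mean $\bar\xi$ such that
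$$\mathrm{MISE}\le\|\bar\xi-g(\cdot;f)\|^2+\frac1K\Big(\sum_k\sigma_k\Big)^2.$$

*Proof.* Choose $k$ with probability $\pi_k\propto\sigma_k$ and compute $\xi^k/\pi_k$. This vector has conditional mean $\bar\xi$ and second moment at most $(\sum_k\sigma_k)^2$. Average $K$ copies that are independent given $x$. ∎

### 3.1 Sampling one group at a time

To *open* the group $S_j$, draw $t$ from $\beta(dt)/(b\sqrt{t(1-t)})$. Put each $i\in S_j$ into a set $T_j$ independently with probability $t$, and let
$$\omega_i=b\,\frac{\mathbf 1\{i\in T_j\}-t}{\sqrt{t(1-t)}}.$$
Conditioning on $t$ shows that, for $i,i'\in S_j$ and every set function $h$,
$$\mathbb E\omega_i=0,\qquad \mathbb E\omega_i\omega_{i'}=b^2\mathbf 1\{i=i'\},\qquad \mathbb E[\omega_ih(T_j)]=\sum_{T\subseteq S_j\setminus\{i\}}w_i^{(2)}(T)\,[h(T\cup\{i\})-h(T)].\tag{3.1}$$
With a background observation $Y\sim P$, this gives two unbiased samplers.

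- **Group sampler for $S_j$.** Open $S_j$, draw $A\sim w_j^{(1)}$, and put $C=Q_A\cup T_j$. For $i\in S_j$, return $\omega_if(x_C,Y_{-C})$, whose conditional mean is $g_i(x;f)$. The second moment of the vector is at most $b^2s_j$.
- **Quotient sampler.** Apply the opening procedure to $M$, with $(\alpha,a)$ in place of $(\beta,b)$, to get a set $A$ and weights $\omega'_j$. Then $\omega'_jf(x_{Q_A},Y_{-Q_A})$ is unbiased for the quotient game value of group $j$. If $S_j=\{i\}$, that value is $g_i(x;f)$, and we return the sample in coordinate $i$. The second moment is at most $a^2m$.

**Theorem 3.1.** For every $P$ and $K\ge1$, some unbiased product-space estimator has $\mathrm{MISE}\lesssim\Gamma(m)/K$ for all models.

*Proof.* Apply Lemma 3.1 to the quotient sampler and the group samplers with $s_j\ge2$. For these groups, $s_j\le2(s_j-1)$. ∎

### 3.2 Sampling many groups at once

Assume (H2) for the rest of the section. Suppose that every group is opened independently with probability $\delta$. One evaluation then serves about $\delta m$ groups, but the other open groups bias the estimate for each of them.

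We remove this bias by choosing $\delta$ at random and attaching a signed weight. Lemma A.1 gives an explicit random pair $(\lambda,u)$ with $0<u\le1$ and
$$\mathbb E\lambda=1,\qquad\mathbb E[\lambda u^k]=0\quad(1\le k\le d),\qquad\lambda^2=D^2u.\tag{3.2}$$
For $d=1$, it equals $(3/2,1/4)$ with probability $8/9$ and $(-3,1)$ with probability $1/9$.

The algorithm has two versions, which differ in how they fill in absent features. Both estimate the marginal value $g(x;f)$. Set
$$\tau=1\ \text{ (conditional fill)},\qquad\tau=\big(\kappa+(\kappa-1)m/d\big)^{-1/2}\ \text{ (marginal fill)}.$$

**Algorithm 1: Extrapolated sampler for coalitional values.**

*Input:* observation $x$, model $f$, degree $d\ge1$. *Output:* a vector $\xi\in\mathbb R^n$.

1. Draw $p$ from $\alpha(dp)/(a_0\sqrt{1-p})$ and, independently, draw $(\lambda,u)$. Put $q=1-p$ and $\delta=\tau qu/12$.
2. Treat the groups independently. With probability $\delta$, open $S_j$. Otherwise set $T_j=S_j$ with probability $p$ and $T_j=\varnothing$ with probability $q$.
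3. Set $Z_{T_j}=x_{T_j}$ for all $j$. For marginal fill, take the remaining coordinates of $Z$ from one background observation. For conditional fill, draw each $Z_{S_j\setminus T_j}$ independently from the law of $X_{S_j\setminus T_j}$ given $X_{T_j}=x_{T_j}$.
4. Evaluate $f(Z)$. For each open group $S_j$ and each $i\in S_j$, set $\xi_i=a_0\sqrt q\,\lambda\,\delta^{-1}\omega_if(Z)$.
5. For conditional fill, multiply each such $\xi_i$ by $r_{T_j}(Z_{S_j})$.

Each coordinate carries the density ratio of its own group only.

To compute the mean of $\xi$, we introduce operators on the complex space $L^2(P_{S_j})$. They also act on $L^2(P)=\bigotimes_jL^2(P_{S_j})$. Let $\Pi_j$ be the projection onto constants, and for $T\subseteq S_j$ let
$$V_T^{ME}\phi(x)=\mathbb E\,\phi(x_T,X_{S_j\setminus T}),\qquad V_T^{CE}\phi(x)=\mathbb E[\phi(X_{S_j})\mid X_T=x_T].$$
Jensen's inequality and (H2) give $\|V_T^{ME}\|\le\sqrt\kappa$, while $\|V_T^{CE}\|\le1$.

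Let $\bar V_j$ be $\mathbb EV_{T_j}^{ME}$ or $\mathbb EV_{T_j}^{CE}$ according to the version, with the expectation taken over an opening of $S_j$. For $i\in S_j$ and $\zeta\in\mathbb C$, define
$$\Delta_i=\mathbb E[\omega_iV_{T_j}^{ME}],\qquad\mathcal T_l=(1-\zeta)(pI+q\Pi_l)+\zeta\bar V_l,\qquad G_i(p,\zeta)=\Delta_i\prod_{l\ne j}\mathcal T_l\,f.$$
Thus $G(p,\cdot)$ is a polynomial with values in $L^2(P;\mathbb C^n)$. By (A), (3.1) and the independence of the groups,
$$g(\cdot;f)=\int G(p,0)\,\alpha(dp).\tag{3.3}$$
The polynomial may have degree $m-1$. The next lemma bounds it on a disc around zero, which allows extrapolation with a much smaller degree.

**Lemma 3.2.** If $0\le p<1$ and $|\zeta|\le\tau q/4$, then $\|G(p,\zeta)\|^2\le4b^2\kappa e^{d/4}/q$.

*Proof.* By (3.1), the variables $\omega_i/b$ are orthonormal. Bessel's inequality gives, pointwise,
$$\sum_{i\in S_j}|\Delta_i\phi|^2\le b^2\,\mathbb E|V_{T_j}^{ME}\phi|^2.\tag{3.4}$$
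Since $\Delta_i$ annihilates constants, it follows that
$$\sum_{i\in S_j}\Delta_i^*\Delta_i\preceq b^2\kappa\,(I-\Pi_j).\tag{3.5}$$

Next, write $\phi\in L^2(P_{S_l})$ as $c+\phi_0$, with $c$ constant and $\Pi_l\phi_0=0$. Then
$$\mathcal T_l\phi=\big[c+\zeta\,\Pi_l\bar V_l\phi_0\big]+\big[p\phi_0+\zeta\big((I-\Pi_l)\bar V_l\phi_0-p\phi_0\big)\big].$$
The first bracket is constant and the second has mean zero. In both versions $\|\bar V_l\|\le1/\tau$ and $\tau\le1$. Hence the second bracket has norm at most $(p+2|\zeta|/\tau)\|\phi_0\|\le(1-q/2)\|\phi_0\|$.

For conditional fill, $\Pi_l\bar V_l\phi_0=0$. For marginal fill,
$$\Pi_lV_T^{ME}\phi_0=\int(r_T-1)\phi_0\,dP_{S_l},\qquad\int(r_T-1)^2\,dP_{S_l}\le\kappa-1.$$
In both versions, therefore, $\tau|\Pi_l\bar V_l\phi_0|\le\sqrt{d/m}\,\|\phi_0\|$. By Cauchy–Schwarz, the squared modulus of the first bracket is at most
$$\Big(|c|+\frac q4\sqrt{\frac dm}\,\|\phi_0\|\Big)^2\le\Big(1+\frac d{4m}\Big)\Big(|c|^2+\frac q4\|\phi_0\|^2\Big).$$
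Since $(1-q/2)^2+q/4\le1-q/4$, we conclude that
$$\mathcal T_l^*\mathcal T_l\preceq\Big(1+\frac d{4m}\Big)\Big(\Pi_l+\Big(1-\frac q4\Big)(I-\Pi_l)\Big).\tag{3.6}$$

Inequalities between positive operators are preserved by tensor products. Let $f_A=\prod_{l\in A}(I-\Pi_l)\prod_{l\notin A}\Pi_lf$ be the orthogonal Hoeffding components of $f$. Combining (3.5) with (3.6) and summing over $j$ gives
$$\|G(p,\zeta)\|^2\le b^2\kappa e^{d/4}\sum_{A\subseteq M}|A|\,(1-q/4)^{|A|-1}\|f_A\|^2.$$
The claim follows because $ky^{k-1}\le1/(1-y)$ for $0<y<1$ and $\sum_A\|f_A\|^2\le1$. ∎

**Lemma 3.3.** The output of Algorithm 1 satisfies $\|\mathbb E[\xi\mid x]-g(\cdot;f)\|^2\lesssim\kappa e^{-d}$. Moreover, for every $i$,
$$\mathbb E\xi_i^2\lesssim\begin{cases}\kappa d^2&\text{for conditional fill},\\ \sqrt\kappa\,d^2+\sqrt{(\kappa-1)m}\;d^{3/2}&\text{for marginal fill}.\end{cases}$$

*Proof.* For almost every $x_T$, weighting the conditional law of $X_{S_j\setminus T}$ by $r_T(x_T,\cdot)$ turns it into $P_{S_j\setminus T}$. So in both versions, averaging over the group of $i$ applies the operator $\Delta_i$, with $\delta^{-1}$ cancelling the probability that this group is open. Averaging over any other group $l$ applies $\mathcal T_l$ with $\zeta=\delta$. Therefore
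$$\mathbb E[\xi\mid x]=\int\mathbb E_{\lambda,u}\big[\lambda\,G(p,\tau qu/12)\big](x)\,\alpha(dp).$$

Expand $G(p,\tau qu/12)=\sum_kG^{(k)}u^k$. Lemma 3.2 bounds this polynomial on the complex disc $|u|\le3$, so Cauchy's estimate gives
$$\|G^{(k)}\|\le2b\sqrt{\kappa/q}\;e^{d/8}\,3^{-k}.$$
By (3.2) and (3.3), the term $k=0$ contributes $g(\cdot;f)$ and the terms $1\le k\le d$ contribute nothing. Since $|\lambda u^k|\le D$, the remaining terms have total norm at most $a_0b\sqrt\kappa\,De^{d/8}3^{-d}$. The square of this quantity is $\lesssim\kappa e^{-d}$.

For marginal fill, the last identity in (3.2) gives
$$\mathbb E\xi_i^2\le a_0^2b^2\,\mathbb E[q\lambda^2/\delta]=12a_0^2b^2D^2/\tau.$$
For conditional fill, condition on steps 1 and 2. As $x\sim P$, the block $Z_{S_j}$ has law $P_{S_j}$. Thus step 5 multiplies the bound by at most $\max_T\int r_T^2\,dP_{S_j}\le\kappa$. Substituting the values of $\tau$ finishes the proof. ∎

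**Theorem 3.2.** Assume (A) and (H2). For every partition and every $K\ge1$:

(i) $\mathcal R_K\lesssim\kappa\min\{1,\Gamma(L)/K\}$. If $\kappa=1$, the same bound holds for $\mathcal R_K^{\rm ps}$.

(ii) $\mathcal R_K^{\rm ps}\lesssim\kappa\min\{1,\ nm/K,\ n\sqrt m\,\ell^{3/2}/K\}$.

*Proof.* By (3.3) and Lemma 3.2 with $d=1$, we have $\|g(\cdot;f)\|^2\lesssim\kappa$. So the zero estimator gives the first term of each minimum.

For (i), use the quotient sampler for the singletons and a group sampler for each group with $s_j\ge2$ and $j\le L^2$. For all remaining coordinates, use Algorithm 1 with conditional fill and $d=L$. In Lemma 3.1 we then have $(\sum_k\sigma_k)^2\lesssim\kappa\Gamma(L)$. The squared bias is $\lesssim\kappa e^{-L}\le\kappa n/K$. If $\kappa=1$, the two versions of Algorithm 1 coincide, and the estimator has the form (2.2).

For (ii), Theorem 3.1 gives the term $nm/K$. The last term is smaller only if $\ell\le m$. In that case use Algorithm 1 with marginal fill and $d=\ell$ for all coordinates. The squared bias is $\lesssim\kappa e^{-\ell}\le\kappa n\sqrt m/K$. Since $\ell^2\le\sqrt m\,\ell^{3/2}$, the variance is $\lesssim n\sqrt{\kappa m}\,\ell^{3/2}/K$. ∎

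**Remark 3.1.** Marginal fill needs only background observations and an upper bound $\kappa$. Conditional fill needs the conditional laws and density ratios within each group. Both guarantees are averages over $x\sim P$. We have not optimized the constants, so the gain over Theorem 3.1 should be expected only for large $m$.

**Remark 3.2.** For conditional fill, the bound $r_T\le\kappa$ can be weakened to $\int r_T^2\,dP_{S_j}\le\kappa$, which admits weakly correlated Gaussian groups. The variance bound is unchanged. The proof of Lemma 3.2 shows that each $\mathcal T_l$ is a contraction in this version, so (3.4) and $|V_T^{ME}f|\le1$ give $\|G(p,\zeta)\|^2\le b^2m$. The squared bias is then $\lesssim me^{-d}$. Using $d=\lceil\log(2+K)\rceil$ in place of $L$ yields $\mathcal R_K\lesssim\kappa\Gamma(d)/K$. This has the same order as (i) when $K\ge n^2$.

## 4 Lower bounds

### 4.1 From test games to hard models

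Every scalar or vector game has a unique expansion $h(C)=\sum_{U\subseteq C}\hat h(U)$ in Harsanyi dividends. Put
$$\|h\|_{\rm div}=\sum_U|\hat h(U)|,\qquad\|h\|_\infty=\max_C|h(C)|.$$
Writing $c_i=\mathbf 1\{i\in C\}$, the dividends are the coefficients of $h$ as a multilinear polynomial in the $c_i$. Hence $\|\cdot\|_{\rm div}$ is submultiplicative on scalar games. For $h=(h_1,\dots,h_n)$, let $\langle g,h\rangle=\sum_ig_i[h_i]$.

**Lemma 4.1.** Assume (H1), and let $g$ be any linear map from games to $\mathbb R^n$. For every nonzero $h:2^N\to\mathbb R^n$ with $h(N)=0$,
$$\mathcal R_K\ge\frac{\langle g,h\rangle^2}{\pi\big(\|h\|_{\rm div}^2+K\|h\|_\infty^2\big)},\qquad\mathcal R_K^{\rm unb}\ge\frac{\langle g,h\rangle^2}{\pi K\|h\|_\infty^2}.$$

*Proof.* We construct a random model and a random vector $W$ that is correlated with the true explanation but not with the estimate.

*The model.* Cut each coordinate axis into $B$ intervals of equal marginal probability. Let $[z]\in\{1,\dots,B\}^n$ be the cell containing $z$. Put $\sigma_U^2=|\hat h(U)|/\|h\|_{\rm div}$. Take independent standard normal variables $\eta_k$, one for each cell $k$, and $\gamma_{U,k_U}$, one for each $U\subseteq N$ and $k_U\in\{1,\dots,B\}^U$. Define
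$$F_k=\sum_U\sigma_U\gamma_{U,k_U}+\eta_k,\qquad f(z)=\operatorname{sgn}F_{[z]}.$$
Each $F_k$ has variance 2. The model is drawn independently of $x$.

Fix an estimator and an observation $x$, and let $k^*=[x]$. Expectations below are over the model and the estimator's randomness. We may assume $\mathbb E|\hat g|^2<\infty$. Let $I_k$ indicate that the estimator evaluates $f$ in cell $k$, and set
$$H_k=h(\{i:k_i=k_i^*\}),\qquad W_0=\sum_{U:\,\sigma_U>0}\frac{\gamma_{U,k_U^*}}{\sigma_U}\,\hat h(U),\qquad W_1=\sum_kI_k\eta_kH_k,\qquad W=W_0-W_1.$$
Direct computation gives $\mathbb E[W_0F_k]=H_k$ and $\mathbb E|W_0|^2=\|h\|_{\rm div}^2$.

*The size of $W$.* Until the estimator receives its first answer from cell $k$, its run does not depend on $\eta_k$. Hence the following are functions of the random variables other than $\eta_k$:

- the indicator $I_k$;
- the vector $(1-I_k)\hat g$;
- for $k'\ne k$, the indicator that both $k'$ and $k$ are visited and $k'$ is visited first.

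It follows that $\mathbb E[W_0\cdot W_1]=0$ and that the cross terms in $\mathbb E|W_1|^2$ vanish. Thus
$$\mathbb E|W_1|^2=\sum_k|H_k|^2\,\mathbb EI_k\le K\|h\|_\infty^2,\qquad\mathbb E|W|^2\le\|h\|_{\rm div}^2+K\|h\|_\infty^2.\tag{4.1}$$

*Correlation with the estimate.* Write
$$W=\Big(W_0-\sum_k\eta_kH_k\Big)+\sum_k(1-I_k)\eta_kH_k.$$
The first term is centered, jointly Gaussian with the $F_k$, and uncorrelated with each of them. It is therefore independent of $\hat g$. The second term is uncorrelated with $\hat g$, because $(1-I_k)\hat g$ is independent of $\eta_k$. Hence $\mathbb E[W\cdot\hat g]=0$.

*Correlation with the explanation.* Gaussian regression gives
$$\mathbb E[W_0\operatorname{sgn}F_k]=\tfrac12H_k\,\mathbb E|F_k|=H_k/\sqrt\pi.$$
In $\mathbb E[W_1\operatorname{sgn}F_k]$ only the term of cell $k$ survives, and its norm is at most $|H_k|\,\mathbb EI_k$.

Now $v(C;x,f)=\sum_k\mu_C(k)\operatorname{sgn}F_k$, where $\mu_C$ is the law of $[(x_C,X_{-C})]$. If $C\ne N$, then $\mu_C(k)\le1/B$ for all $k$, and $H_k=h(C)$ outside a set of $\mu_C$-measure at most $n/B$. If $C=N$, then $\mu_C$ is concentrated at $k^*$, where $H_{k^*}=h(N)=0$. Since $\sum_kI_k\le K$, in both cases
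$$\big|\mathbb E[W\,v(C;x,f)]-h(C)/\sqrt\pi\big|\le(K+2n)\|h\|_\infty/B.$$
By the linearity of $g$, as $B\to\infty$ and uniformly in $x$,
$$\mathbb E\big[W\cdot(g(x;f)-\hat g)\big]\to\langle g,h\rangle/\sqrt\pi.\tag{4.2}$$

Apply Cauchy–Schwarz to (4.2), use (4.1), and integrate over $x\sim P$. The supremum over models is at least the average over the random model, so letting $B\to\infty$ proves the first bound.

Finally, suppose that $\hat g$ is unbiased. For each $B$ only finitely many models occur, so for almost every $x$ we have $\mathbb E[\hat g-g(x;f)\mid\gamma,\eta]=0$. Then $W_0$ contributes nothing to (4.2), and the argument applies with $-W_1$ in place of $W$. ∎

We will also use an elementary estimate. If $y>0$ and $J=\lceil\log(2+y)\rceil$, then $\min\{1,1/y\}\le3/(2+y)\le3e^{1-J}$. Consequently
$$\min\{1,J^2/y\}\lesssim e^{-J/2}\lesssim e^{-6\lceil J/12\rceil}.\tag{4.3}$$

### 4.2 Lower bounds for arbitrary and unbiased estimators

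In each group $S_j$, fix $n_j=\lfloor s_j/2\rfloor$ disjoint ordered pairs $(i,i')$. Lemma A.2 provides a polynomial $\Theta(u)=\sum_{k=0}^d\vartheta_ku^k$ with $\Theta(0)=1$ and
$$|\Theta(u)|\le1,\quad u\,\Theta(u)^2\le D^{-2}\quad(0\le u\le1),\qquad\sum_k|\vartheta_k|y^k\le(3+4y)^d\quad(y\ge0).\tag{4.4}$$
We use it to damp the signal on coalitions that split many groups.

**Theorem 4.1.** Assume (H1). For every value of the form (2.1), every partition and every $K\ge1$,
$$\mathcal R_K\gtrsim\min\{1,\Gamma(L)/K\},\qquad\mathcal R_K^{\rm unb}\gtrsim\Gamma(m)/K.$$

*Proof.* First take $h_i=c_i-1$ for all $i$. Then $\langle g,h\rangle=n$, $\|h\|_{\rm div}\le2n$ and $\|h\|_\infty^2=n$. Lemma 4.1 gives
$$\mathcal R_K\gtrsim\min\{1,n/K\},\qquad\mathcal R_K^{\rm unb}\gtrsim n/K.\tag{4.5}$$
This settles the case where all groups are singletons. In the rest of the proof, $j$ ranges over the groups with $n_j\ge1$.

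For an integer $d\ge1$, let $(y_j)$ attain
$$\Lambda(d)=\max\Big\{\sum_jy_j\sqrt{n_j}:\ 0\le y_j\le1,\ \sum_jy_j^2\le d^2\Big\}.$$
Define the games
$$u_j=\frac{y_j^2}{d^2n_j}\sum_{(i,i')\text{ in }S_j}(c_i-c_{i'})^2\in[0,d^{-2}],\qquad u=\sum_ju_j\in[0,1].$$
For each pair $(i,i')$ in $S_j$, put
$$h_i=\frac{y_j}{\sqrt{n_j}}\,(c_i-c_{i'})\,\Theta(u-u_j).$$
Let the other components of $h$ be zero. Then $h(N)=0$.

The coalitions in the formula for $g_i$ split no group other than $S_j$, so $u-u_j=0$ on them. Hence $g_i[h_i]=y_j/\sqrt{n_j}$ and $\langle g,h\rangle=\Lambda(d)$.

On every coalition, writing $u=(u-u_j)+u_j$ and using (4.4),
$$|h|^2=d^2\sum_ju_j\,\Theta(u-u_j)^2\le d^2\max_j\,u\,\Theta(u-u_j)^2\le d^2(D^{-2}+d^{-2})\le2.$$
Also $\|u-u_j\|_{\rm div}\le4$. By submultiplicativity and (4.4), $\|\Theta(u-u_j)\|_{\rm div}\le19^d\le e^{3d}$, so $\|h\|_{\rm div}\le2e^{3d}\Lambda(d)$. Lemma 4.1 now yields
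$$\mathcal R_K\gtrsim\min\{e^{-6d},\Lambda(d)^2/K\},\qquad\mathcal R_K^{\rm unb}\gtrsim\Lambda(d)^2/K.\tag{4.6}$$

It remains to compare $\Lambda$ with $\Gamma$. The choice $y_j=\mathbf 1\{j\le d^2\}$ gives $\Lambda(d)\ge\sum_{j\le d^2}\sqrt{n_j}$. We claim that also $\Lambda(d)\ge d\sigma$, where $\sigma^2=\sum_{j>d^2}n_j$. If $\sigma>0$, consider $y_j=d\sigma^{-1}\sqrt{n_j}\,\mathbf 1\{j>d^2\}$. If this choice is feasible, it proves the claim. Otherwise $\sqrt{n_j}>\sigma/d$ for some $j>d^2$, hence for all $j\le d^2$, and the first choice proves the claim. Since $n_j\ge(s_j-1)/2$, we obtain
$$\Lambda(d)^2\ge(\Gamma(d)-n)/4.$$

The bound for unbiased estimators follows from (4.5) and (4.6) with $d=m$.

For arbitrary estimators, take $d=\lceil L/12\rceil$. Scaling the $y_j$ by $d/L$ shows that $\Lambda(d)\ge\Lambda(L)/12$. So (4.5) and (4.6) give $\mathcal R_K\gtrsim\min\{e^{-6d},\Gamma(L)/K\}$. Finally, $\Gamma(L)\le2nL^2$ and (4.3) with $y=K/n$ give $e^{-6d}\gtrsim\min\{1,\Gamma(L)/K\}$. ∎

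Under (A), (H1) and (H2), Theorems 3.2 and 4.1 determine $\mathcal R_K$ within a factor $O(\kappa)$, uniformly in $n$, $K$, the partition and $P$.

### 4.3 Lower bound for product-space estimators

Splitting a dependent group and completing it from a background observation changes its law. A model can detect this change once about $\sqrt m$ groups are split. This is why conditional fill is needed in Theorem 3.2(i).

**Definition 4.1.** Let all groups have size $s\ge2$, and let $0<\rho<1$. Put $\chi_l(z)=\prod_{i\in S_l}\operatorname{sgn}z_i$. Under $P^\rho$, the groups are independent and $X_{S_l}$ has density $2^{-s}(1+\rho\chi_l)$ on $[-1,1]^s$.

Every proper subvector of a group is uniform. Hence $P^\rho$ satisfies (H1), and it satisfies (H2) with $\kappa=1/(1-\rho)$.

**Theorem 4.2.** Let $P=P^\rho$. For every value of the form (2.1) and every $K\ge1$,
$$\mathcal R_K^{\rm ps}\gtrsim\min\{1,\ nm/K,\ \rho\,n\sqrt m\,\ell^{3/2}/K\}.$$

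*Proof.* Let $\hat g$ have the form (2.2) and worst-case MISE $\varepsilon^2$. It is an unbiased estimator of the linear explainer $\bar g[v]=\mathbb E\sum_kw_kv(C_k)$. By the bias–variance decomposition, every model satisfies
$$\|\bar g(\cdot;f)-g(\cdot;f)\|\le\varepsilon,\qquad\mathbb E|\hat g-\bar g(x;f)|^2\le\varepsilon^2.\tag{4.7}$$

Fix $d\ge1$ and put $R=28\sqrt{md}/\rho$. Lemma A.2 provides a real function $\Phi(u)=\int e^{\mathrm itu}\nu(dt)$ with
$$\Phi(0)=1,\qquad|\Phi(u)|\le1,\qquad u\,\Phi(u)^2\le D^{-2}\qquad(u\ge0).$$
The complex measure $\nu$ is supported in $[-28d,28d]$ and has total variation at most $e^{2d}$.

*A bounded function that counts split groups.* For real $\theta$, let
$$\phi_{l,\theta}=e^{\mathrm i\theta}+\rho^{-1}(1-e^{\mathrm i\theta})\chi_l.$$
Its mean is $1$ under $P_{S_l}$ and $e^{\mathrm i\theta}$ under the uniform law. Moreover,
$$|\phi_{l,\theta}|^2=1+2(1-\cos\theta)(\rho^{-2}-\rho^{-1}\chi_l)\le1+2\theta^2/\rho^2,$$
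so $|\phi_{l,\theta}|\le e^{\theta^2/\rho^2}$. For $|t|\le28d$ we have $m(t/R)^2/\rho^2\le d$. Therefore
$$\Psi_j=\operatorname{Re}\int\prod_{l\ne j}\phi_{l,t/R}\;\nu(dt)\qquad\text{satisfies}\qquad|\Psi_j|\le e^{3d}.$$

Let $x,Y\sim P$ be independent and put $z=(x_C,Y_{-C})$. The pairs $(x_{S_l},z_{S_l})$ are independent across $l$. The block $z_{S_l}$ is uniform if $C$ splits $S_l$, and has law $P_{S_l}$ otherwise. Let $N_j(C)$ be the number of groups other than $S_j$ that $C$ splits. For $i\in S_j$, put $f_i(z)=\operatorname{sgn}(z_i)\Psi_j(z)$. Then
$$v_i(C):=\mathbb E\big[\operatorname{sgn}(x_i)\,v(C;x,f_i)\big]=c_i\,\Phi\big(N_j(C)/R\big).$$
Since $e^{-3d}f_i$ is a model, linearity and the first part of (4.7) give
$$|\bar g[v_i]-g[v_i]|\le e^{3d}\varepsilon.\tag{4.8}$$

*The test game.* For each of the $mn_1$ pairs $(i,i')$, put $h_i=v_i-v_{i'}$, and let the other components be zero. Then $h(N)=0$ and $g_i[h_i]=1$ for each pair. If $C$ splits no group, then $h(C)=0$. If it splits $k\ge1$ groups, then
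$$|h(C)|^2\le n_1k\,\Phi\big((k-1)/R\big)^2\le n_1(1+R/D^2).$$

Suppose that $\varepsilon\le e^{-3d}/4$. Then (4.8) gives $\bar g_i[h_i]\ge1/2$ for each pair, so $\langle\bar g,h\rangle\ge mn_1/2$. Apply the unbiased part of Lemma 4.1 to $\bar g$. With the second part of (4.7) and $mn_1\ge n/3$, it gives
$$\varepsilon^2\ge\frac{m^2n_1}{4\pi K(1+R/D^2)}\gtrsim\frac nK\min\{m,\ \rho\sqrt m\,d^{3/2}\}.$$
In all cases, therefore,
$$\varepsilon^2\gtrsim\min\{e^{-6d},\ nm/K,\ \rho\,n\sqrt m\,d^{3/2}/K\}.$$
Take $d=\lceil\ell/12\rceil$ and apply (4.3) with $y=K/(n\sqrt m)$. ∎

### 4.4 Two-step Shapley values

Let $\psi_i$ be the Shapley value of $i\in S_j$ in the game restricted to $S_j$. Let $\varphi_j$ be the Shapley value of $j$ in the quotient game $A\mapsto v(Q_A)$. The two-step Shapley value [18] of the centered game $v-v(\varnothing)$ is
$$TSh_i=\psi_i-\frac1{s_j}\sum_{i'\in S_j}\psi_{i'}+\frac{\varphi_j}{s_j}.$$

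**Corollary 4.1.** Theorems 3.1, 3.2, 4.1 and 4.2 hold for $g=TSh$.

*Proof.* The map $(\psi,\varphi)\mapsto TSh$ is a Euclidean contraction, and it does not use $\psi$ on singletons. The value $\psi$ has the form (2.1), with $\beta$ uniform and $\alpha$ the point mass at $0$. Apart from the quotient sampler, Section 3 requires only that $a_0$ and $b$ be finite, and here $a_0=1$. The quotient sampler with uniform $\alpha$ estimates all of $\varphi$ with second moment at most $\pi^2m$, and Bessel's inequality gives $|\varphi|\le\pi$. This proves the upper bounds.

Each component $h_i$ of our test games is either $c_i-1$ or vanishes on all unions of groups. In both cases $\varphi_j=h_i(S_j)-h_i(\varnothing)=\sum_{i'\in S_j}\psi_{i'}$. Hence $TSh_i[h_i]=\psi_i[h_i]$, and the proofs of the lower bounds apply unchanged. ∎

## 5 Examples

In this section, $\asymp$ hides constants depending only on $a$, $b$ and $\kappa$.

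**Example 5.1: The algorithm of [1].** With $k$ iterations per feature, Algorithm 3 of [1] uses $K=2nk$ evaluations. Its MISE is at most $4n/k=8n^2/K$ for every model. Now let $P$ be uniform on $[-1,1]^n$ and $f(z)=\prod_i\operatorname{sgn}z_i$. Every sampled marginal contribution has second moment $2$. The Owen values are $f(x)/(ms_j)$, and their squares sum to at most $1$. So the MISE is at least $(2n-1)/k\ge2n^2/K$.

**Example 5.2: Groups of equal size.** If all groups have size $s\ge2$, then $\Gamma(d)=n+(n-m)\min\{m,d^2\}$. For every $P$ satisfying (H1) and (H2),
$$\mathcal R_K^{\rm unb}\asymp\frac{nm}K,\qquad\mathcal R_K\asymp\min\Big\{1,\frac{nm}K,\frac{nL^2}K\Big\}.$$
For each fixed $\kappa>1$, Theorem 4.2 with $\rho=1-1/\kappa$ matches Theorem 3.2(ii). The worst case over such $P$ is therefore
$$\sup_P\mathcal R_K^{\rm ps}\asymp\min\Big\{1,\frac{nm}K,\frac{n\sqrt m\,\ell^{3/2}}K\Big\}.$$
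Solving for $K$ gives the table in Section 1.

For groups of size two and a small fixed $\varepsilon$, unbiased estimators need $\Theta(n^2)$ evaluations, so the algorithm of [1] is optimal among them. Biased product-space estimators need $\Theta(n^{3/2})$ evaluations, and unrestricted estimators need $\Theta(n)$.

## Appendix

### A Polynomial extrapolation

**Lemma A.1.** Let $\theta_k=(2k-1)\pi/(2D)$ for $1\le k\le2D$. The numbers $\big(4D^2\sin^2(\theta_k/2)\big)^{-1}$ sum to one. If $k$ is drawn with these probabilities, then
$$u=\sin^2\theta_k,\qquad\lambda=(-1)^{k+1}D\sin\theta_k$$
satisfy $0<u\le1$ and (3.2).

*Proof.* M. Riesz's interpolation formula [19, Ch. X, §3] states that every trigonometric polynomial $F$ of degree at most $D$ satisfies
$$F'(0)=\sum_{k=1}^{2D}\frac{(-1)^{k+1}F(\theta_k)}{4D\sin^2(\theta_k/2)}.$$
Taking $F(\theta)=\sin D\theta$ shows that the probabilities sum to one. Taking $F(\theta)=\sin^{2r+1}\theta$ with $0\le r\le d$ gives $\mathbb E[\lambda u^r]=\mathbf 1\{r=0\}$. The identity $\lambda^2=D^2u$ is immediate, and $u>0$ because no $\theta_k$ is a multiple of $\pi$. ∎

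**Lemma A.2.** Let $\mathsf T_k$ be the Chebyshev polynomials of the first kind, let $\operatorname{sinc}y=(\sin y)/y$, and put
$$\Theta(u)=\frac1D\sum_{k=-d}^d\mathsf T_{|k|}(1-2u),\qquad\Phi(u)=\Theta(u)\operatorname{sinc}(14u)^{d+1}.$$

(i) $\Theta(0)=1$, and $\Theta$ satisfies (4.4).

(ii) $\Phi(0)=1$, and $|\Phi(u)|\le1$ and $u\,\Phi(u)^2\le D^{-2}$ for all $u\ge0$.

(iii) $\Phi$ is the Fourier transform of a complex measure on $[-28d,28d]$ with total variation at most $e^{2d}$.

*Proof.* For $u=\sin^2\theta$,
$$\Theta(u)=\frac1D\sum_{k=-d}^d\cos2k\theta=\frac{\sin D\theta}{D\sin\theta}.$$
This gives $\Theta(0)=1$ and the bounds on $[0,1]$. Let $t_k$ be the sum of the absolute coefficients of $\mathsf T_k(1-2u)$, with the coefficient of $u^r$ weighted by $y^r$. Then $t_0=1$ and $t_1=1+2y$, and the Chebyshev recurrence gives $t_{k+1}\le(2+4y)t_k+t_{k-1}$. By induction $t_k\le(3+4y)^k$, which proves (i).

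On $[0,1]$, part (ii) follows from (i). For $u\ge1$ we have $|\Theta(u)|\le(7u)^d$, so $|\Phi(u)|\le2^{-d}/(14u)\le1/(Du)$. This proves (ii).

For (iii), write
$$\Phi(u)=\sum_{k=0}^d\vartheta_k14^{-k}\sin(14u)^k\operatorname{sinc}(14u)^{d+1-k}.$$
Both $\sin(14u)$ and $\operatorname{sinc}(14u)$ are transforms of measures on $[-14,14]$ with total variation one. Products correspond to convolutions. So $\Phi$ is the transform of a measure supported where $|t|\le14(d+1)\le28d$, with total variation at most $(3+4/14)^d\le e^{2d}$. ∎
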